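\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Symmetric circulant matrices with log-H\"older test functions]{Fluctuation of eigenvalues of symmetric circulant matrices with log-H\"older test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $SC_n$ be the symmetric circulant matrix with input $X_i/\sqrt n$, where the $X_i$ are i.i.d., centred, of unit variance and have all moments. We ask how much continuity a test function $f$ needs for the centred statistic $n^{-1/2}\Tr f(SC_n)$ to have a limit law. A modulus of continuity $(\log 1/t)^{-\alpha}$ with $\alpha>1/2$, with a polynomial weight allowed, is enough. The limit is a Gaussian variable plus a multiple of $X_0$. For every finitely supported law of the entries, we construct a bounded $f$ with $\alpha=1/2$ for which there is no limit law. The main tool is a local limit theorem for finitely many non-resonant eigenvalues. It needs no smoothness of the entries and, for prime $n$, holds down to the scale $\exp(-cn/\log^3n)$.
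\end{abstract}

\maketitle

\noindent{\bf Keywords :} Symmetric circulant matrix, linear statistics of eigenvalues, central limit theorem, log-H\"older continuity, local limit theorem, reverse Minkowski theorem, slicing theorem.

\section{Introduction and main results}

For a real symmetric matrix $A_n$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and a test function $f$, the sum
$$\Tr f(A_n)=\sum_{k=1}^nf(\lambda_k)$$
is called a linear eigenvalue statistic. Central limit theorems (CLT) for such sums are often proved first for polynomials, as in the 1982 paper of Jonsson \cite{jonsson} on Wishart matrices, and the regularity of $f$ is lowered afterwards. For Wigner matrices see \cite{lytova}, \cite{shcherbina} and \cite{landon}. The last of these comes close, in the bulk, to the Sobolev class $H^{1/2}$, which is the class on which the limiting variance is finite.

For symmetric circulant matrices, Adhikari and Saha treated polynomial test functions, first with Gaussian entries \cite{as17} and then with entries that are smooth functions of Gaussian variables \cite{as18}. Maurya and Saha \cite{ms} considered polynomials and general independent entries, and a time dependent model is studied in \cite{bms}. Rough test functions have been studied for the closely related periodogram by Fa\"y and Soulier \cite{faysoulier} and by Fa\"y \cite{fay}. For such functions they assume that a power of the characteristic function of the entries is integrable, which excludes discrete laws.

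The hypotheses of \cite{ms} do allow discrete entries, and we ask how much continuity $f$ needs in that case. The limiting variance gives no hint, since it is finite for every $f$ that is square integrable against the Gaussian law. There is nevertheless a threshold, and its origin is arithmetic.

Throughout, $X_0,X_1,\ldots$ are independent copies of a random variable $X$ with
\begin{equation}\label{eq:cond}
\E X=0,\qquad \E X^2=1,\qquad \E|X|^m<\infty\quad\text{for all }m\geq1 .
\end{equation}
The symmetric circulant matrix of order $n$ is
$$
SC_n=\frac1{\sqrt n}\begin{pmatrix}
X_0&X_1&X_2&\cdots&X_1\\
X_1&X_0&X_1&\cdots&X_2\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
X_1&X_2&X_3&\cdots&X_0
\end{pmatrix}.
$$
Put $\Z_n=\Z/n\Z$ and $J=\{j:0<j<n/2\}$. The eigenvalues of $SC_n$ are
\begin{equation}\label{eq:eig}
\lambda_k=\frac1{\sqrt n}\Big(X_0+2\sum_{j\in J}X_j\cos\frac{2\pi jk}n+(-1)^kX_{n/2}\Big),\qquad k\in\Z_n .
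\end{equation}
Here and below, terms with index $n/2$ are omitted when $n$ is odd. We study
$$w_f:=\frac1{\sqrt n}\big\{\Tr f(SC_n)-\E[\Tr f(SC_n)]\big\}.$$
Let $\ell(t)=\log(e+1/t)$. For $0<\alpha\le1$ and $q\geq0$, let $\mathcal C_{\alpha,q}$ be the class of $f:\R\to\R$ for which
$$\|f\|_{(q)}:=\sup_x\frac{|f(x)|}{(1+|x|)^q}\qquad\text{and}\qquad
[f]_{\alpha,q}:=\sup_{x\neq y}\frac{|f(x)-f(y)|\,\ell(|x-y|)^\alpha}{(1+|x|+|y|)^q}$$
are finite. This class contains all polynomials of degree at most $q$ and all bounded H\"older functions of any exponent.

Our first result describes finitely many eigenvalues at very small scales. Let $d_k=n/\gcd(k,n)$, let $\varphi$ be Euler's function, and put
$$L_k=\min\{n/\log^3n,\ \varphi(d_k)\}.$$
Call $(k_1,\ldots,k_r)\in\Z_n^r$ \emph{non-resonant} if $k_i\neq\pm k_j$ for $i\ne j$, and $k_i\pm k_j\pm k_l\neq0$ for all $i,j,l$, distinct or not.

\begin{theorem}\label{thm:llt}
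Suppose \eqref{eq:cond} holds and fix integers $r,m\geq1$. There are $c,C>0$ such that the following holds for all large $n$. Let $(k_1,\ldots,k_r)$ be non-resonant and let
\begin{equation}\label{eq:range}
\exp\big(-c\min_iL_{k_i}\big)\le\delta\le 1/n .
\end{equation}
Let $\xi$ be an independent standard Gaussian vector in $\R^r$, and let $\gamma_r$ be its density. Then the density $p$ of $(\lambda_{k_1},\ldots,\lambda_{k_r})+\delta\xi$ satisfies
$$|p(x)-\gamma_r(x)|\le\frac{C}{n(1+|x|)^m},\qquad x\in\R^r .$$
\end{theorem}

From this we obtain a variance bound.

\begin{theorem}\label{thm:var}
Suppose \eqref{eq:cond} holds, $0<\alpha\le1$, $q\geq0$ and $\eps>0$. There is $C$ such that for all large $n$ and all $f\in\mathcal C_{\alpha,q}$,
$$\Var(w_f)^{1/2}\le C\|f\|_{(q)}+Cn^\eps\big(n^{-\alpha/4}+n^{1/2-\alpha}\big)[f]_{\alpha,q}.$$
\end{theorem}

The next two theorems answer our question. Let $G$ be a standard Gaussian variable, let $H_0=1$, $H_1=x$, $H_2=x^2-1,\ldots$ be the Hermite polynomials, and put $a_p=\E[f(G)H_p(G)]/p!$.

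\begin{theorem}\label{thm:clt}
Suppose \eqref{eq:cond} holds and $f\in\mathcal C_{\alpha,q}$ for some $\alpha>1/2$ and $q\geq0$. Then, as $n\to\infty$,
$$w_f\stackrel{d}{\longrightarrow}a_1X+\sigma_fG,\qquad
\sigma_f^2=2(\E X^4-1)a_2^2+2\sum_{p\geq3}p!\,a_p^2,$$
where $X$ and $G$ are independent.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Suppose \eqref{eq:cond} holds and $X$ takes finitely many values.
\begin{enumerate}
\item[(i)] Let $0<\alpha\le1/2$. There is $c>0$ such that for every large prime $n$, some $f$ with $\|f\|_{(0)}+[f]_{\alpha,0}\le1$ has $\Var(w_f)\geq cn^{1-2\alpha}$.
\item[(ii)] There is $f\in\mathcal C_{1/2,0}$, not depending on $n$, such that $w_f$ does not converge in distribution as $n\to\infty$ through the primes.
\end{enumerate}
\end{theorem}

Thus for random signs, or any other finitely supported law satisfying \eqref{eq:cond}, \emph{$w_f$ has a limit law for every $f\in\mathcal C_{\alpha,0}$ if and only if $\alpha>1/2$}. For $\alpha\le1/2$, the largest variance over the unit ball of $\mathcal C_{\alpha,0}$ is $n^{1-2\alpha+o(1)}$ along the primes.

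The exponent can be explained as follows. For prime $n$ and random signs, the numbers $\sqrt n\lambda_k$ with $k\neq0$ are Galois conjugates, so each determines all the others. A function in $\mathcal C_{\alpha,0}$ may oscillate by $n^{-\alpha}$ on the scale $e^{-Cn}$. We show that this many digits of an eigenvalue reveal a fixed amount of information about $X_0$. The terms of the trace can then move together, by a total of $n^{1-\alpha}$, which competes with $\sqrt n$ when $\alpha\le1/2$. Theorem \ref{thm:llt} shows that nothing of this kind happens with $cn/\log^3n$ digits.

\begin{remark}
The term $a_1X$ comes from $\Tr SC_n=\sqrt nX_0$. For $f(x)=x^3$ the limit is $3X+\sqrt{12}\,G$, so the Gaussian limit stated for all polynomials in \cite[Theorem 2]{ms} requires $a_1=0$ or a Gaussian $X_0$. Our proofs do not use the results of \cite{ms}. Unlike that paper, we assume that the entries have a common law.
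\end{remark}

\begin{remark}
If $X$ is finitely supported, then $\lambda_k$ takes at most $e^{O(n)}$ values, so Theorem \ref{thm:llt} fails for $\delta=e^{-Cn}$ with $C$ large. For prime $n$, its range is therefore optimal up to the factor $\log^3n$. The closest earlier results known to us are the local limit theorem of Cook and Nguyen \cite{cook} for random trigonometric polynomials at polynomially small scales, and those of Drogin and Hern\'andez \cite{drogin} for $\sum_{j<n}\pm e^{\mathrm ij\theta}$ with $\theta$ fixed. The latter reach the scale $\exp(-c\log^2n)$ for Diophantine $\theta$, and $\exp(-c\sqrt n/\log n)$ when $\cos\theta\in\mathbb Q\setminus\frac12\Z$. Our method needs roots of unity and does not apply to those angles. We also do not determine the threshold on scales finer than powers of $\log(1/t)$.
\end{remark}

In Section \ref{sec:llt} we prove Theorem \ref{thm:llt}, using the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{rsd}. Theorems \ref{thm:var} and \ref{thm:clt} are proved in Sections \ref{sec:var} and \ref{sec:clt}. In Section \ref{sec:sharp} we prove Theorem \ref{thm:sharp} by an entropy argument, using the solution of the slicing problem by Klartag and Lehec \cite{kl}. The constants $c,C$ may depend on the law of $X$ and on the fixed parameters, but not on $n$, $\delta$, or the frequencies $k_i$. In Sections \ref{sec:llt}, \ref{sec:var} and \ref{sec:sharp} they do not depend on the test function.

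\section{Proof of Theorem \ref{thm:llt}}\label{sec:llt}

We first recall some facts about a lattice $\mathcal L$ in a Euclidean space. For a subspace $M$ spanned by lattice vectors, let $\det M$ be the covolume of $\mathcal L\cap M$, with $\det\{0\}=1$. Then
\begin{equation}\label{eq:submod}
\det(M+M')\det(M\cap M')\le\det M\det M';
\end{equation}
see \cite{grayson}. Only finitely many $M$ have $\det M$ below a given bound. Hence, for any real $\kappa$, the function $\log\det M-\kappa\dim M$ attains its minimum. By \eqref{eq:submod} the sum of two minimisers is a minimiser, so there is a \emph{largest minimiser}, which contains all the others. Also, by Poisson summation,
\begin{equation}\label{eq:coset}
\sum_{y\in\mathcal L}e^{-B\|y+v\|^2}\le\sum_{y\in\mathcal L}e^{-B\|y\|^2}\qquad\text{for all $v$ and all }B>0 .
\end{equation}

\begin{result}[{\cite[Theorem 1.2]{rsd}}]\label{res:rm}
If $\mathcal L$ has rank $N\geq1$ and all its sublattices have covolume at least $1$, then $\sum_{y\in\mathcal L}e^{-\pi t^2\|y\|^2}\le3/2$ for $t=10(\log N+2)$.
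\end{result}

Now we fix notation. The coordinates of $\R^n$ are indexed by $\Z_n$, the standard Euclidean norm is $|\cdot|$, and $S$ is the cyclic shift. For $A\subset\Z_n$ we identify $\R^A$ with the vectors supported on $A$, and $u_A$ is the restriction of $u$ to $A$. A subspace is \emph{rational} if it is spanned by integer vectors.

Fix a non-resonant tuple with all $d_{k_i}>2$. (For large $n$ this follows from \eqref{eq:range}.) Let $V^+$ be the span of the vectors $(\cos(2\pi jk_i/n))_j$, let $V^-$ be the span of the corresponding sine vectors, and put $V=V^+\oplus V^-$. The orthogonal projection $\Pi$ onto $V$ commutes with $S$ and has rank $2r$. So its diagonal entries equal $2r/n$, and
\begin{equation}\label{eq:sup}
|u|_\infty\le\sqrt{2r/n}\,|u|,\qquad u\in V .
\end{equation}
For a parameter $T\geq1$ put
$$\|x\|_T^2=|x|^2+T^2|\Pi x|^2,\qquad D=r\log(1+T^2).$$
The shift is an isometry of $\|\cdot\|_T$. We write $\det_T$ for covolumes of rational subspaces in this norm. Then $\det_TM\geq1$ for all $M$, and $\det_T\R^A\le e^D$ for all $A$. For $y\in\R^A$ and $u\in V$ put
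$$Q_A(y,u)=|y-u_A|^2+T^{-2}|u|^2 .$$

The characteristic function of the eigenvalues can be large only at vectors of $V$ that are close to $\Z^n$. To control these, we find a small set $A$ of coordinates on which Result \ref{res:rm} applies, and then average over the shifts of $A$. The averaging is modelled on the way weight distributions of transitive codes are bounded; see for example \cite{rao}.

\begin{definition}
Let $\Phi(M)=\log\det_TM-\dim M$, and let $M(A)$ be the largest minimiser of $\Phi$ among the rational subspaces of $\R^A$. With orthogonal complements taken in the standard inner product, put
$$N(A)=\R^A\cap M(A)^\perp,\qquad\nu(A)=\dim N(A),\qquad W(A)=\bigcap_{j\in\Z_n}M(A\cup\{j\})^\perp .$$
We call $A$ \emph{closed} if $\nu(A\cup\{j\})=\nu(A)$ for all $j$.
\end{definition}

If $A\subset A'$, then \eqref{eq:submod} and $\Phi(M(A)\cap M(A'))\geq\Phi(M(A))$ give $\Phi(M(A)+M(A'))\le\Phi(M(A'))$. Therefore
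\begin{equation}\label{eq:mono}
M(A)\subset M(A'),\qquad W(A')\subset W(A).
\end{equation}
Clearly $W(A+s)=S^sW(A)$.

\begin{lemma}\label{lem:closed}
Every set $A$ has $\nu(A)\le D$, and is contained in a closed set with at most $|A|+2D$ elements. If $A$ is closed, then $y\mapsto y_A$ is a bijection from $W(A)$ to $N(A)$, and
\begin{equation}\label{eq:extend}
|y-u|_\infty^2\le e^2\,Q_A(y_A,u)\qquad\text{for all }y\in W(A),\ u\in V .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho(A)=\Phi(M(A))+|A|=\log\det_TM(A)+\nu(A)$. Comparing $M(A)$ with $\R^A$, we get $0\le\nu(A)\le\rho(A)\le D$. For $j\notin A$ let $M'=M(A\cup\{j\})$ and $M''=M'\cap\R^A$, so that $M''\supset M(A)$. There are two cases.

\smallskip
\noindent\textbf{Case I.} $M'=M''$. Then $M'=M(A)$, and adding $j$ increases both $\nu$ and $\rho$ by $1$.

\smallskip
\noindent\textbf{Case II.} $M'\neq M''$. Then $\dim M'=\dim M''+1$, so adding $j$ does not increase $\nu$. Write $M'\cap\Z^n=(M''\cap\Z^n)\oplus\Z x$. Let $z$ be the component of $x$ orthogonal to $M''$ for the norm $\|\cdot\|_T$. Then $z_j=x_j$ is a non-zero integer and $\det_TM'=\|z\|_T\det_TM''$. Since $\Phi(M')\le\Phi(M'')$,
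\begin{equation}\label{eq:z}
z\in M',\qquad1\le|z_j|\le\|z\|_T\le e .
\end{equation}
In particular $\rho(A\cup\{j\})=\Phi(M'')+\log\|z\|_T+|A|\geq\rho(A)$.

\smallskip
In both cases, adding an element that changes $\nu$ increases $2\rho-\nu$ by at least $1$. Since $0\le2\rho-\nu\le2D$, we reach a closed set after at most $2D$ such additions.

Suppose $A$ is closed. Then each $j\notin A$ is in Case II with $M''=M(A)$, so $M'=M(A)\oplus\R z$. The equation $\langle y,z\rangle=0$ determines $y_j$ from $y_A$, which gives the bijection. For $y\in W(A)$ and $u\in V$ the same equation reads
$$0=z_j(y_j-u_j)+\langle z_A,y_A-u_A\rangle+\langle\Pi z,u\rangle .$$
By the Cauchy--Schwarz inequality and \eqref{eq:z}, $|y_j-u_j|\le e\,Q_A(y_A,u)^{1/2}$. For $j\in A$ this bound is trivial.
\end{proof}

For $d\mid n$, let $\mathcal R_d$ be the span of the cosine and sine vectors of all frequencies $k$ with $d_k=d$. It is a rational subspace of dimension $\varphi(d)$, and the orthogonal projection $P_d$ onto it is a rational matrix commuting with $S$. The characteristic polynomial of $S$ on $\mathcal R_d$ is the $d$th cyclotomic polynomial, which is irreducible. So the only $S$-invariant rational subspaces of $\mathcal R_d$ are $\{0\}$ and $\mathcal R_d$.

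\begin{lemma}\label{lem:intersect}
If $U,W$ are rational subspaces of $\mathcal R_d$, then
$$\frac1n\sum_{s\in\Z_n}\dim(U\cap S^sW)\le\frac{\dim U\,\dim W}{\varphi(d)} .$$
\end{lemma}

\begin{proof}
Fix $W$ and let $\Delta(U)$ be the left side minus the right side. The function $\Delta$ takes finitely many values, is $S$-invariant, and satisfies $\Delta(U+U')+\Delta(U\cap U')\geq\Delta(U)+\Delta(U')$. Hence it has a largest maximiser, which is $S$-invariant and so equals $\{0\}$ or $\mathcal R_d$. At both of these $\Delta$ vanishes.
\end{proof}

\begin{lemma}\label{lem:goodset}
Suppose $D\le\frac12\min_i\varphi(d_{k_i})$. Then there is a set $A$ with $|A|\le CD\log n$ such that
\begin{equation}\label{eq:good}
|u|^2\le e^2n\,Q_A(y,u)\qquad\text{for all }y\in N(A),\ u\in V .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:closed} there is a closed set $A_0$ with $|A_0|\le2D$, and $W_0=W(A_0)$ has dimension at most $D$. Let $d=d_{k_i}$. Then $\dim P_dW_0\le\varphi(d)/2$. By Lemma \ref{lem:intersect}, any rational subspace of $\mathcal R_d$ loses at least half its dimension when intersected with a suitable shift of $P_dW_0$. So some $1+\lfloor\log_2n\rfloor$ shifts of $P_dW_0$ have trivial intersection.

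Let $I$ be the set of all shifts used for $i=1,\ldots,r$. Let $A$ be a closed set containing $\bigcup_{s\in I}(A_0+s)$, with $|A|\le2D(|I|+1)$. By \eqref{eq:mono}, $W(A)\subset\bigcap_{s\in I}S^sW_0$. Hence $P_dW(A)=\{0\}$ for each $d=d_{k_i}$, and so $W(A)\perp V$. Given $y\in N(A)$, let $\tilde y\in W(A)$ be its extension. Then \eqref{eq:extend} gives $|u|^2\le|\tilde y-u|^2\le e^2nQ_A(y,u)$.
\end{proof}

Put $K(u)=\sum_{j\in\Z_n}\dist(u_j,\Z)^2$. The next lemma is the main estimate.

\begin{lemma}\label{lem:integral}
For every $\eps>0$ there are $c,c'>0$ such that, if $n$ is large and \eqref{eq:range} holds,
$$\int_{\{u\in V^+:\ |u|_\infty\geq1/2\}}e^{-\eps K(u)-\delta^2|u|^2}\,du\le e^{-c'\log^2n}.$$
\end{lemma}

\begin{proof}
Put $B=100\pi e^2(\log n+2)^2$ and $T^2=2B/\delta^2$. For large $n$ we have $D\le3r\log(1/\delta)\le3rc\min_iL_{k_i}$. So if $c$ is small, Lemma \ref{lem:goodset} applies and gives a set $A$ with
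\begin{equation}\label{eq:size}
2B|A|/n\le\eps/2 .
\end{equation}

\noindent\textbf{Step 1.} The norm on $\R^A$ dual to $\|\cdot\|_T$ is given by $\|y\|_*^2=\min_{u\in V}Q_A(y,u)$. Indeed, if $P:V\to\R^A$ is the restriction map, both sides equal $\langle y,(\mathrm{Id}+T^2PP^*)^{-1}y\rangle$. Let $\Lambda_0=\Z^A\cap N(A)$, and let $\bar\Lambda$ be the quotient $\Z^A/\Lambda_0$ with the quotient norm of $\|\cdot\|_*$. This is the dual lattice of $(M(A)\cap\Z^A,\|\cdot\|_T)$.

A primitive sublattice of $\bar\Lambda$ of rank $s$ is the annihilator of a rational subspace $M_1\subset M(A)$ of codimension $s$. Its covolume is $\det_TM_1/\det_TM(A)$, which is at least $e^{-s}$ because $\Phi(M_1)\geq\Phi(M(A))$. Taking $s=1$, we get
\begin{equation}\label{eq:short}
y\in\Z^A\ \text{ and }\ \|y\|_*<1/e\quad\Longrightarrow\quad y\in N(A).
\end{equation}
Moreover, Result \ref{res:rm} applies to $e\bar\Lambda$. Summing over the cosets of $\Lambda_0$ and using \eqref{eq:coset}, we obtain
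$$\sum_{y\in\Z^A}e^{-B\|y\|_*^2}\le\frac32\sum_{y\in\Lambda_0}e^{-B\|y\|_*^2}.$$
Completing the square in $u$ shows that $\int_Ve^{-BQ_A(y,u)}du$ equals $e^{-B\|y\|_*^2}$ times a factor independent of $y$. For $y\in\Lambda_0$, \eqref{eq:good} gives $Q_A(y,u)\geq\frac12|y-u_A|^2+|u|^2/(2e^2n)$. Therefore, using \eqref{eq:coset} once more,
\begin{equation}\label{eq:sumint}
\sum_{y\in\Z^A}\int_Ve^{-BQ_A(y,u)}du\le\frac32\Big(\sum_{l\in\Z}e^{-Bl^2/2}\Big)^{n}\int_Ve^{-B|u|^2/(2e^2n)}du\le3n^r .
\end{equation}

\noindent\textbf{Step 2.} Let $\Theta_A(u)=\min_{y\in\Z^A}Q_A(y,u)$. Its average over all shifts of $u$ is
$$\Theta(u):=\frac1n\sum_{s\in\Z_n}\Theta_A(S^su)=\frac{|A|}nK(u)+T^{-2}|u|^2 .$$
The shift preserves Lebesgue measure on $V$. So Jensen's inequality and \eqref{eq:sumint} give $\int_Ve^{-B\Theta}du\le3n^r$.

Put $\eta=1/(4e\sqrt r)$ and suppose $\Theta(u)<\eta^2$. Then $Q_A(y,S^su)<\eta^2$ for some $s$ and some $y\in\Z^A$. By \eqref{eq:short} we have $y\in N(A)$. Now \eqref{eq:good} gives $|u|\le e\eta\sqrt n$, and \eqref{eq:sup} gives $|u|_\infty<1/2$. Thus $\Theta\geq\eta^2$ wherever $|u|_\infty\geq1/2$. By \eqref{eq:size} and the choice of $T$,
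$$\int_{\{u\in V:\,|u|_\infty\geq1/2\}}e^{-\frac\eps2K(u)-\delta^2|u|^2}du\le\int_{\{u\in V:\,|u|_\infty\geq1/2\}}e^{-2B\Theta(u)}du\le3n^re^{-B\eta^2}.$$

\noindent\textbf{Step 3.} Let $u\in V^+$ and $v\in V^-$ with $|v|\le1$. Then $K(u+v)\le2K(u)+2$ and $|u+v|^2\le|u|^2+1$. Also $|u+v|_\infty\geq|u|_\infty$, since $u$ is the even part of $u+v$. Integrating over such $v$, we see that the integral in the lemma is at most $Cn^re^{-B\eta^2}$. This completes the proof of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:llt}]
For $t\in\R^r$ define $u=u(t)\in V^+$ by
$$u_j=\frac2{\sqrt n}\sum_{i=1}^rt_i\cos\frac{2\pi jk_i}n .$$
Non-resonance gives $|u|^2=2|t|^2$ and $\sum_{j\in\Z_n}u_j^3=0$. Let $\chi$ be the characteristic function of $X$. By \eqref{eq:eig}, the characteristic function of $p$ is
$$\psi(t)=e^{-\delta^2|t|^2/2}\,\chi(u_0/2)\,\chi(u_{n/2}/2)\prod_{j\in J}\chi(u_j).$$
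By Fourier inversion it suffices to show that
\begin{equation}\label{eq:fourier}
\int_{\R^r}\big|\partial^\beta\big(\psi(t)-e^{-|t|^2/2}\big)\big|\,dt\le C/n\qquad\text{for }|\beta|\le m .
\end{equation}

\noindent\textbf{Step 1.} Suppose $|t|\le n^{1/8}$, so that all $u_j$ are small. Near $0$,
$$\log\chi(s)=-\frac{s^2}2-\frac{\mathrm i\,\E X^3}6s^3+\varrho(s),\qquad|\varrho^{(l)}(s)|\le C|s|^{\max(4-l,0)}\quad(l\le m).$$
We have $\sum_{j\in J}u_j^2=|t|^2-\frac12(u_0^2+u_{n/2}^2)$ and $\sum_{j\in J}u_j^3=-\frac12(u_0^3+u_{n/2}^3)$. Each $u_j$ is a linear form in $t$ with coefficients $O(n^{-1/2})$. Hence $\psi(t)=\exp(-|t|^2/2+\mathcal E(t))$, where
$$|\partial^\beta\mathcal E(t)|\le C(1+|t|)^4/n\le C\qquad(|\beta|\le m).$$
So the integrand in \eqref{eq:fourier} is at most $Cn^{-1}(1+|t|)^Ce^{-|t|^2/2}$ in this range.

\smallskip
\noindent\textbf{Step 2.} Suppose $|t|>n^{1/8}$. The Gaussian term is negligible here. Put $\theta=(X-X')/2\pi$, where $X'$ is an independent copy of $X$. Since $1-\cos2\pi x\geq8\dist(x,\Z)^2$,
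$$|\chi(s)|\le\exp\big(-4\,\E\dist(\theta s,\Z)^2\big),$$
and the right side is at least $1/e$. In each term of $\partial^\beta\psi$ at most $m$ factors are differentiated, and the derivatives of $\chi$ are bounded. Therefore
$$|\partial^\beta\psi(t)|\le Cn^m\exp\big(-2\,\E K(\theta u)-\delta^2|t|^2/4\big).$$
Choose $b\geq1$ such that the event $\Omega=\{1/b\le|\theta|\le b\}$ has positive probability, and put $\eps=2\Prob(\Omega)$. By Jensen's inequality, for large $n$,
$$|\partial^\beta\psi(t)|\le Cn^m\,\E\big[\exp\big(-\eps K(\theta u)-\delta^4|\theta u|^2\big)\ \big|\ \Omega\big].$$
Fix $\theta$ with $1/b\le|\theta|\le b$ and integrate over $t$. Where $|\theta u|_\infty<1/2$ we have $K(\theta u)=2\theta^2|t|^2$, and this region contributes at most $C\exp(-cn^{1/4})$. On the remaining region we change variables to $\theta u(t)$ and apply Lemma \ref{lem:integral} with $\delta^2$ in place of $\delta$. This is allowed if the constant in \eqref{eq:range} is half that of the lemma, and it gives at most $Ce^{-c'\log^2n}$. Both bounds are smaller than any power of $1/n$, so \eqref{eq:fourier} follows.
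\end{proof}

\section{Proof of Theorem \ref{thm:var}}\label{sec:var}

The passage from densities of pairs to a variance bound follows the scheme used for the periodogram in \cite{faysoulier} and \cite{fay}. Here we also have to smooth the test function, at a scale that depends on $d_k$. Put $f_\delta(x)=\E f(x+\delta G)$. For $0<\delta\le1/2$,
\begin{equation}\label{eq:smooth}
\|f_\delta\|_{(q)}\le C\|f\|_{(q)},\qquad\|f-f_\delta\|_{(q)}\le C[f]_{\alpha,q}\,(\log1/\delta)^{-\alpha}.
\end{equation}
The second bound follows by considering $|G|\le\delta^{-1/2}$ and $|G|>\delta^{-1/2}$ separately. By Rosenthal's inequality, each moment of $\lambda_k$ is bounded uniformly in $n$ and $k$, so
\begin{equation}\label{eq:trivial}
\|g(\lambda_k)\|_{L^2}\le C\|g\|_{(q)} .
\end{equation}
Let $c$ be the constant of Theorem \ref{thm:llt} for $r=2$ and a fixed $m>2q+2$.

\begin{lemma}\label{lem:block}
Let $n$ be large, let $I\subset\Z_n$, and suppose $e^{-cL_k}\le\delta\le1/n$ for all $k\in I$. Then for every measurable $g$,
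$$\Var\Big(\sum_{k\in I}g_\delta(\lambda_k)\Big)\le Cn\|g\|_{(q)}^2 .$$
\end{lemma}

\begin{proof}
Let $(k,l)\in I^2$ be non-resonant and let $p$ be the density in Theorem \ref{thm:llt}. Then $\E[g_\delta(\lambda_k)g_\delta(\lambda_l)]$, $\E g_\delta(\lambda_k)$ and $\E g_\delta(\lambda_l)$ are the integrals of $g(x)g(y)$, $g(x)$ and $g(y)$ against $p$. Replacing $p$ by the product density $\gamma_2$, we get
$$|\Cov(g_\delta(\lambda_k),g_\delta(\lambda_l))|\le C\|g\|_{(q)}^2/n .$$
All $k\in I$ have $d_k>3$. So a resonant pair has $l=\pm k$, $l=\pm2k$ or $k=\pm2l$. There are at most $6n$ such pairs, and for them we use \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
The number $\tau(n)$ of divisors of $n$ is $n^{o(1)}$, and each divisor $d$ equals $d_k$ for exactly $\varphi(d)$ values of $k$. So at most $\tau(n)n^{1/3}\le C\sqrt n$ frequencies have $\varphi(d_k)\le n^{1/3}$. By \eqref{eq:trivial}, they contribute at most $C\sqrt n\|f\|_{(q)}$ to the standard deviation of the trace.

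For the other frequencies put $\delta_*=\exp(-n^{1/4})$ and $\delta_k=\exp(-cL_k)$. Then $\delta_k$ depends only on $d_k$, and $\delta_k<\delta_*$ for large $n$. Write
$$f(\lambda_k)=f_{\delta_*}(\lambda_k)+(f_{\delta_k}-f_{\delta_*})(\lambda_k)+(f-f_{\delta_k})(\lambda_k).$$
By Lemma \ref{lem:block}, the sum of the first terms has standard deviation at most $C\sqrt n\|f\|_{(q)}$.

Next, $f_{\delta_k}-f_{\delta_*}=g_{\delta_k}$, where $g=f-f_{\delta'}$ and $\delta'=(\delta_*^2-\delta_k^2)^{1/2}$. By \eqref{eq:smooth}, $\|g\|_{(q)}\le Cn^{-\alpha/4}[f]_{\alpha,q}$. We apply Lemma \ref{lem:block} separately for each value of $d_k$. The sum of the second terms then has standard deviation at most $C\tau(n)n^{1/2-\alpha/4}[f]_{\alpha,q}$.

Finally, $L_k\geq\varphi(d_k)/\log^3n$. By \eqref{eq:smooth} and \eqref{eq:trivial}, the sum of the third terms has $L^2$ norm at most
$$C[f]_{\alpha,q}\,\log^3n\sum_{d\mid n}\varphi(d)^{1-\alpha}\le C\tau(n)\,n^{1-\alpha}\log^3n\,[f]_{\alpha,q}.$$
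Adding these bounds and dividing by $\sqrt n$ proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

We first treat smooth test functions by Lindeberg's replacement method.

\begin{lemma}\label{lem:smoothclt}
The conclusion of Theorem \ref{thm:clt} holds for $f\in C_c^\infty(\R)$.
\end{lemma}

\begin{proof}
Put $g=f-a_0-a_1H_1-a_2H_2$. Then $g'$ grows at most linearly, the higher derivatives of $g$ are bounded, and
$$\E g(G)=\E g'(G)=\E g''(G)=0,\qquad\E g(G)^2=\sum_{p\geq3}p!\,a_p^2 .$$
For $x=(x_0,\ldots,x_{\lfloor n/2\rfloor})$, define $\lambda_k(x)$ by \eqref{eq:eig} and put $F(x)=n^{-1/2}\sum_kg(\lambda_k(x))$. Write $\mathbf X=(X_0,\ldots,X_{\lfloor n/2\rfloor})$. Computing $\Tr SC_n$ and $\Tr SC_n^2$ from the entries, we get
\begin{equation}\label{eq:decomp}
w_f=a_1X_0+\frac{2a_2}{\sqrt n}\sum_{j\in J}(X_j^2-1)+F(\mathbf X)-\E F(\mathbf X)+o_{L^1}(1).
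\end{equation}

\noindent\textbf{Step 1.} We estimate the derivatives of $F$. Put
$$b_l(s)=\frac1n\sum_{k\in\Z_n}g^{(l)}(\lambda_k)\cos\frac{2\pi sk}n .$$
Since $\lambda_k=\lambda_{-k}$, Parseval's identity gives $\sum_sb_l(s)^2=n^{-1}\sum_kg^{(l)}(\lambda_k)^2$. We have $\partial_0F=b_1(0)$, $\partial_{n/2}F=b_1(n/2)$, and, for $j\in J$,
$$\partial_jF=2b_1(j),\qquad\partial_j^2F=\frac{2(b_2(0)+b_2(2j))}{\sqrt n},\qquad\partial_j^3F=\frac{2(3b_3(j)+b_3(3j))}n .$$
Also, derivatives of $F$ of order $l=2,3,4$ are bounded by $Cn^{(1-l)/2}$.

Let $x$ be random, with independent centred coordinates whose moments are bounded by fixed constants, and with variance $1$ for $j\in J$. Then
\begin{equation}\label{eq:cov}
\Cov(\lambda_k,\lambda_l)=\mathbf 1_{k=l}+\mathbf 1_{k=-l}+O(1/n).
\end{equation}
The error term vanishes if $x_0$ and $x_{n/2}$ have variance $2$. By Lyapunov's CLT, any fixed number of eigenvalues with $k_i\neq\pm k_j$ and $2k_i\neq0$ converge to independent standard Gaussians, uniformly in the frequencies and in the law of $x$. All their moments are bounded. Hence, uniformly in the law of $x$, we have $\E b_2(0)^2\to0$, $\E\sum_sb_1(s)^2\le C$, and
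$$\E\sum_sb_1(s)^4=\frac1{n^3}\sum_{k_1+k_2+k_3+k_4=0}\E\prod_{i=1}^4g'(\lambda_{k_i})\longrightarrow0,$$
since only $O(n^2)$ of these quadruples are excluded from the CLT. For $j\in J$ put
$$\Gamma_j=\big(|\partial_jF|+n^{-1/2}\big)^3+\big(|\partial_jF|+n^{-1/2}\big)|\partial_j^2F|+|\partial_j^3F| .$$
The estimates above give $\E\sum_{j\in J}|\partial_j^2F|^2\to0$ and $\sum_{j\in J}|\partial_j^3F|\le Cn^{-1/2}$. With the Cauchy--Schwarz inequality they give
\begin{equation}\label{eq:Gamma}
\sum_{j\in J}\E\,\Gamma_j(x)\longrightarrow0\qquad\text{uniformly in the law of }x .
\end{equation}
Changing $x_j$ by $h$ changes $\partial_j^lF$ by at most $Cn^{-l/2}|h|$ for $l=1,2,3$. So it multiplies $\Gamma_j$ by at most $C(1+|h|)^3$.

\smallskip
\noindent\textbf{Step 2.} Replace $X_0$ and $X_{n/2}$ inside $F$ by independent $N(0,2)$ variables. By Taylor's formula and Step 1, this changes $F$ by $o(1)$ in $L^1$. After this change, $X_0$ is independent of the other terms of \eqref{eq:decomp}.

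Let $(G_j,G_j')$, $j\in J$, be independent centred Gaussian pairs with the covariance matrix of $(X,X^2-1)$. For fixed real $\theta$ put
$$\Psi(x,y)=\exp\Big(\mathrm i\theta\Big[F(x)+\frac{2a_2}{\sqrt n}\sum_{j\in J}y_j\Big]\Big).$$
The third derivatives of $\Psi$ and of $F$ in $(x_j,y_j)$ are bounded by $C\Gamma_j$. For $0\le t\le1$, let each pair $(x_j,y_j)$, $j\in J$, independently equal $(G_j,G_j')$ with probability $t$ and $(X_j,X_j^2-1)$ otherwise. Then $\frac d{dt}\E\Psi$ is the sum over $j$ of the difference between the expectations under these two choices for the $j$th pair.

Expand $\Psi$ to second order at $(x_j,y_j)=0$. The first two moments of the two choices agree, so the $j$th difference is at most $C\,\E[\Gamma_j|_{x_j=0}]$. The variable $\Gamma_j|_{x_j=0}$ is independent of $x_j$ and is at most $C(1+|x_j|)^3\Gamma_j(x)$, so its expectation is at most $C\,\E\Gamma_j(x)$. By \eqref{eq:Gamma}, the values of $\E\Psi$ at $t=0$ and $t=1$ differ by $o(1)$. The same argument applies to $\E F$.

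\smallskip
\noindent\textbf{Step 3.} At $t=1$, \eqref{eq:cov} holds with no error. So $\lambda_k$, $k\in J$, are independent standard Gaussians, independent of $\lambda_0$. Hence $\E F\to0$ and
$$F=\frac2{\sqrt n}\sum_{k\in J}g(\lambda_k)+o_{L^1}(1)\stackrel d\longrightarrow N\big(0,2\E g(G)^2\big).$$
Write $G_j'=(\E X^3)G_j+G_j''$, with $(G_j'')$ independent of $x$. Then
$$\frac2{\sqrt n}\sum_{j\in J}G_j'=(\E X^3)\lambda_0+\frac2{\sqrt n}\sum_{j\in J}G_j''+o_{L^1}(1).$$
The left side converges to $N(0,2(\E X^4-1))$, and the first two terms on the right are independent of $(\lambda_k)_{k\in J}$. Together with \eqref{eq:decomp}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Since $f$ is continuous and $\|f\|_{(q)}<\infty$, there are $f^{(i)}\in C_c^\infty(\R)$ with $\|f-f^{(i)}\|_{(q+1)}\to0$. Each $f-f^{(i)}$ lies in $\mathcal C_{\alpha,q+1}$. As $\alpha>1/2$, Theorem \ref{thm:var} with a small $\eps$ gives
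$$\limsup_{n\to\infty}\|w_f-w_{f^{(i)}}\|_{L^2}\le C\|f-f^{(i)}\|_{(q+1)},$$
with $C$ independent of $i$. Moreover $f^{(i)}(G)\to f(G)$ in $L^2$, so the limit laws given by Lemma \ref{lem:smoothclt} for $f^{(i)}$ converge to the law of $a_1X+\sigma_fG$. Letting $n\to\infty$ and then $i\to\infty$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

In this section $X$ is finitely supported. In the lemmas, $n$ is an odd prime and $\zeta=e^{2\pi\mathrm i/n}$. For random signs, taking norms of algebraic integers separates the possible values of $\lambda_1$ only by $\exp(-Cn\log n)$, which is too weak for $\alpha=1/2$. We reach the scale $e^{-Cn}$ with the following result.

\begin{result}\label{res:cover}
There is an absolute constant $C$ with the following property. If a lattice of rank $N$ has covolume $1$ and all its sublattices have covolume at least $1$, then its covering radius is at most $C\sqrt N$.
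\end{result}

Regev and Stephens-Davidowitz \cite[Theorem 6.7]{rsd} proved this with an additional factor, the largest isotropic constant of a symmetric convex body in dimension at most $N$. That factor is bounded, by the theorem of Klartag and Lehec \cite{kl}, which builds on a bound of Guan.

\begin{lemma}\label{lem:anti}
Let $R\geq2$ be an integer, and let $U_s$, $s\in\Z_n$, be independent and uniform on $\{0,\ldots,R-1\}$. There is an absolute constant $C_0$ such that
$$\sup_{z\in\mathbb C}\Prob\Big(\Big|\sum_sU_s\zeta^s-z\Big|\le R^{-n}\Big)\le C_0^nR^{1-n}.$$
\end{lemma}

\begin{proof}
We use the norm $\|\cdot\|_T$ of Section \ref{sec:llt}, with $V$ the plane spanned by the cosine and sine vectors of frequency $1$. Thus $|\Pi x|^2=\frac2n|\sum_sx_s\zeta^s|^2$. Let $\mathcal L$ be the orthogonal projection of $\Z^n$ onto $\mathcal R_n$, the hyperplane of vectors with sum zero. Its covolume in $\|\cdot\|_T$ is $n^{-1/2}(1+T^2)$. Choose $T$ so that this equals $R^{n-1}$.

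The largest minimiser of $\log\det M-(\log R)\dim M$ for the lattice $\mathcal L$ is rational and $S$-invariant. So it is $\{0\}$ or $\mathcal R_n$, and the minimum is $0$. Hence Result \ref{res:cover} applies to $R^{-1}\mathcal L$, and the covering radius of $\mathcal L$ is at most $CR\sqrt n$. The Voronoi cells of the lattice points in a ball of radius $2R\sqrt n$ have volume $R^{n-1}$ each, and lie in a ball of radius $(C+2)R\sqrt n$. So there are at most $C_0^n$ such points.

If $x,x'\in\{0,\ldots,R-1\}^n$ both lie in the event of the lemma, then
$$\|x-x'\|_T^2\le nR^2+8T^2R^{-2n}/n\le4nR^2 .$$
So all such $x$ project into one ball of radius $2R\sqrt n$. Each point of $\mathcal L$ has at most $R$ preimages in $\{0,\ldots,R-1\}^n$, and the lemma follows.
\end{proof}

The constraint that the entries at $j$ and $-j$ are equal destroys the symmetry under rotation by $\zeta$. The next lemma lets us restore it by adding noise of bounded entropy per coordinate.

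\begin{lemma}\label{lem:factor}
There are a discrete real random variable $Z$ of finite entropy, and a discrete random pair $(Z',Z'')$ independent of $X$, such that $X+Z'$ and $X+Z''$ are independent copies of $Z$.
\end{lemma}

\begin{proof}
The additive group generated by the support of $X$ is isomorphic to some $\Z^N$. So we may regard the law of $X$ as a measure $\mu$ on $\Z^N$. Using a smooth even cut-off on the torus, choose a real, rapidly decreasing $\kappa:\Z^N\to\R$ with $\hat\kappa=1/\hat\mu$ near $0$. In particular $\sum_h\kappa(h)=1$. Put
$$\omega(x)=\prod_{i=1}^N\frac{x_i-\sin x_i}{x_i^3}=\prod_{i=1}^N\frac14\int_{-1}^1(1-|t|)^2e^{\mathrm itx_i}dt .$$
This function is comparable to $\prod_i(1+x_i^2)^{-1}$, and $\log\omega$ is Lipschitz. For small $\eta>0$, let $\pi_\eta$ be the probability on $\Z^N$ proportional to $\omega(\eta v)$. It has finite entropy, and by Poisson summation $\hat\pi_\eta$ is supported in $[-\eta,\eta]^N$. Define
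$$\varpi(v,v')=\sum_h\kappa(h)\,\pi_\eta(v-h)\,\pi_\eta(v'-h).$$
For small $\eta$ we have $\hat\varpi(s,t)\hat\mu(s+t)=\hat\pi_\eta(s)\hat\pi_\eta(t)$. So we may take $Z\sim\pi_\eta$ and $(Z',Z'')\sim\varpi$, provided $\varpi\geq0$. To check this, note that
$$\Big|\frac{\pi_\eta(v-h)\pi_\eta(v'-h)}{\pi_\eta(v)\pi_\eta(v')}-1\Big|\le\min\big\{e^{C\eta|h|}-1,\ C(1+|h|)^{4N}\big\}.$$
By dominated convergence, $\varpi(v,v')/(\pi_\eta(v)\pi_\eta(v'))\to1$ uniformly as $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:detect}
There are $c_0>0$ and $C_2\geq1$ such that, for every large prime $n$, some function $g_n:\R\to[-1,1]$ has Lipschitz constant at most $e^{C_2n}$ and satisfies
$$\Var\big(n^{-1}\Tr g_n(SC_n)\big)\geq c_0^2 .$$
\end{lemma}

\begin{proof}
Fix two distinct atoms $a,b$ of $X$, and put $h=a-b$ and $Y=\sum_{j\in J}X_j(\zeta^j+\zeta^{-j})$. Let $R$ be a large integer, to be chosen independently of $n$. Put $\delta=|h|R^{-n}$, and let $p$ be the density of $Y+\delta G$, with $G$ independent of $Y$.

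\smallskip
\noindent\textbf{Step 1.} We show that
\begin{equation}\label{eq:tv}
\eps:=\frac12\int|p(x)-p(x-h)|\,dx\geq\frac1{R\log R}.
\end{equation}
Apply Lemma \ref{lem:factor} independently to each $X_j$, $j\in J$, and set $Z_j=X_j+Z_j'$ and $Z_{-j}=X_j+Z_j''$. Let $Z_0$ be one more independent copy of $Z$. Then the $Z_s$, $s\in\Z_n$, are i.i.d. So $\Sigma=\sum_sZ_s\zeta^s$ has the same law as $\zeta\Sigma$, and its entropy satisfies $H(\Sigma)\le nH(Z)$. Moreover, $\Sigma$ is the sum of $Y$ and a variable independent of $Y$.

Let $U=(U_s)$ be as in Lemma \ref{lem:anti}, and let $\xi$ be a complex variable whose real and imaginary parts are independent standard Gaussians. Take $U$, $\xi$ and the earlier variables to be independent. Put
$$\Xi=h\sum_sU_s\zeta^s+\delta\xi .$$
Covering $\mathbb C$ by squares of side $\delta$ and using Lemma \ref{lem:anti}, we see that the density of $\Xi$ is at most $C\delta^{-2}C_0^nR^{1-n}$. The mutual information $I(U;\Xi)$ is the differential entropy of $\Xi$ minus that of $\delta\xi$. Hence $I(U;\Xi)\geq(n-1)\log R-C_1n$, with $C_1$ absolute. It follows that
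$$I(U;\Sigma+\Xi)\geq I(U;\Xi)-H(\Sigma)\geq(n-1)\log R-C_1n-nH(Z).$$
We now fix $R$ so that the right side is at least $n$ for all $n\geq3$.

For an upper bound we use the independence of the $U_s$, as in the entropy inequality of Kaimanovich and Vershik \cite{kv}. The chain rule gives
\begin{align*}
I(U;\Sigma+\Xi)&\le\sum_sI\big(U_s;\Sigma+\Xi\ \big|\ (U_{s'})_{s'\neq s}\big)
=\sum_sI\big(U_s;\Sigma+hU_s\zeta^s+\delta\xi\big)\\
&=n\,I(U_0;\Sigma+hU_0+\delta\xi)\le n\,I\big(U_0;Y+hU_0+\delta\operatorname{Re}\xi\big).
\end{align*}
The second equality is rotation invariance. The last inequality is data processing, since $\Sigma-Y+\mathrm i\delta\operatorname{Im}\xi$ is independent noise. Thus $I(U_0;Y+hU_0+\delta\operatorname{Re}\xi)\geq1$.

Given $U_0=v$, the observation $Y+hU_0+\delta\operatorname{Re}\xi$ has density $p(x-vh)$, and
$$\int\min_{0\le v<R}p(x-vh)\,dx\geq1-R\eps .$$
So the observation can be generated as follows: on an event that is independent of $U_0$ and has probability at least $1-R\eps$, it is drawn from a law that does not depend on $U_0$. Revealing whether this event occurs shows that the mutual information is at most $R\eps\log R$. This proves \eqref{eq:tv}.

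\smallskip
\noindent\textbf{Step 2.} Put
$$\phi(x)=\sgn\big(p(x-a)-p(x-b)\big),\qquad g_n(x)=\E\,\phi(\sqrt n\,x+\delta G).$$
Then $|g_n|\le1$ and $|g_n'|\le\sqrt n/\delta\le e^{C_2n}$. For $k\neq0$, multiplication by $k$ permutes the pairs $\{j,-j\}$. So $(X_0,\sqrt n\lambda_k)$ has the law of $(X_0,X_0+Y)$, and
$$\E[g_n(\lambda_k)\mid X_0=a]-\E[g_n(\lambda_k)\mid X_0=b]=2\eps\qquad(k\neq0).$$
The conditional means of $n^{-1}\Tr g_n(SC_n)$ given $X_0=a$ and given $X_0=b$ therefore differ by at least $2\eps(1-1/n)-2/n$. By \eqref{eq:tv}, this is at least $1/(R\log R)$ for large $n$. Both events have fixed positive probability, so the variance is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $\ell=\ell(|x-y|)$. If $\ell>2C_2n$, then $|x-y|\le2e^{-\ell}$. So in all cases
\begin{equation}\label{eq:modulus}
|g_n(x)-g_n(y)|\le2\cdot\mathbf 1_{\{\ell\le2C_2n\}}+2e^{-\ell/2}.
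\end{equation}
Hence $[g_n]_{\alpha,0}\le Cn^\alpha$. Part (i) follows from Lemma \ref{lem:detect}, with $f$ a small constant multiple of $n^{-\alpha}g_n$.

For part (ii) we choose large primes $n_1<n_1'<n_2<n_2'<\cdots$ with $n_{i+1}\geq(n_i')^2$, and put
$$f=\sum_{i\geq1}n_i^{-1/2}g_{n_i},\qquad f^{(i)}=\sum_{l\le i}n_l^{-1/2}g_{n_l}.$$
For any such sequence, $\sum_{l\geq i}n_l^{-1/2}\le2n_i^{-1/2}$. So \eqref{eq:modulus} gives $|f(x)-f(y)|\le C\ell^{-1/2}$, and $f\in\mathcal C_{1/2,0}$.

Each $f^{(i)}$ is Lipschitz and bounded by $2n_1^{-1/2}$. Theorem \ref{thm:var} with $\alpha=1$ and $q=0$ gives
$$\limsup_{n\to\infty}\|w_{f^{(i)}}\|_{L^2}\le Cn_1^{-1/2},$$
with $C$ independent of $i$ and of the chosen primes. Fix $n_1$ so that $Cn_1^{-1/2}<c_0/4$. Having chosen $n_i$, choose $n_i'$ so that $\|w_{f^{(i)}}\|_{L^2}\le c_0/4$ for all $n\geq n_i'$, and then choose $n_{i+1}$. For every $n\le n_i'$,
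$$|w_f-w_{f^{(i)}}|\le4\sqrt n\,n_{i+1}^{-1/2}\le4(n_i')^{-1/2}.$$
Along $n=n_i'$ this gives $\|\min(|w_f|,2)\|_{L^2}\le c_0/4+o(1)$. Along $n=n_{i+1}$ it gives
$$w_f=w_{f^{(i)}}+\frac1n\big\{\Tr g_n(SC_n)-\E[\Tr g_n(SC_n)]\big\}+o(1).$$
The middle term is bounded by $2$ and has $L^2$ norm at least $c_0$, by Lemma \ref{lem:detect}. Hence $\|\min(|w_f|,2)\|_{L^2}\geq3c_0/4-o(1)$ along this sequence. Since $x\mapsto\min(|x|,2)^2$ is bounded and continuous, $w_f$ does not converge in distribution. This completes the proof of Theorem \ref{thm:sharp}.
\end{proof}

\end{document}
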